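# Approximation and Computational Guarantees of Reflow with Minibatch Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch optimal transport is a standard way to pair noise with data in flow matching, but one pass can need a batch size exponential in the dimension to approach the optimal coupling. When it is alternated with reflow at batch size $N$, the limit points are known to be $N$-cyclically monotone. We determine how far such limits can be from optimal. For a source with convex support, any target and any dimension, they attain at least a fraction $1-8/N^2$ of the optimal saving over the independent coupling. The order $N^{-2}$ is sharp for a Gaussian source. For unrestricted sources, the exact worst-case fraction is $1-2/N$. The curse of dimensionality survives in the running time. From a Gaussian source, $e^{O(d)}$ rounds suffice for any fixed accuracy, and there are smooth strongly log-concave targets for which either the batch size or the number of rounds must be $e^{\Omega(d)}$. The $N^{-2}$ bound extends to smooth convex displacement costs.

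## 1. Introduction

Flow matching and rectified flow [LCB+23, LGL23] fit a velocity field to straight segments joining noise samples to data samples. The pairing of these samples determines how curved the learned trajectories are, and the optimal transport pairing makes them straight. That pairing is hard to compute at scale, so two substitutes are common. Minibatch optimal transport [PBD+23, TFM+24] solves an assignment problem inside each batch. Reflow [LGL23] retrains on pairs produced by the previous model.

Neither substitute reaches optimal transport in general. Reflow has non-optimal fixed points [Liu22, HCD25]. A single minibatch pass suffers from the dimension. If both marginals are $\mathcal N(0,I_d)$, a matched pair has expected inner product at most
$$\mathbb E\max_{j\le N}\langle X_j,Y\rangle\le\sqrt{2d\log N},$$
whereas the optimal value is $d$. Attaining a constant fraction of this value requires $N=e^{\Omega(d)}$.

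Chambolle and Hertrich [CH26] studied the alternation of the two operations at a fixed batch size $N$. They proved that every limit point is $N$-cyclically monotone, meaning that no rearrangement of $N$ pairs lowers the cost. Optimality requires this for rearrangements of every length. Three questions therefore remain. How large can the optimality gap of a limit be? Must $N$ grow with the dimension to make it small? How many rounds are needed? We answer all three for the exact population iteration.

### 1.1. Our Contributions

- **The required batch size does not depend on the dimension.** If the source support is convex, or just star-shaped about its mean, the relative gap of every limit is at most $8/N^2$ (Theorem 3.1). Thus $N=29$ gives $99\%$ of the optimal saving in every dimension. The target only needs a second moment.

- **The bounds are sharp.** The constant $8$ is asymptotically optimal for star-shaped supports. For a Gaussian source, the order $N^{-2}$ is attained even when the iteration starts from an ordinary rectified flow. Without a support condition, the worst relative gap is exactly $2/N$ (Theorem 3.3).

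- **Thin targets are recovered exactly.** From a Gaussian source, batch size two suffices whenever the target is carried by a set of zero two-dimensional Hausdorff measure (Proposition 3.4).

- **The worst-case number of rounds is exponential in the dimension.** We prove an $e^{O(d)}$ upper bound at fixed accuracy (Theorem 4.2). We also prove an $e^{\Omega(d)}$ lower bound from the independent coupling, which holds even for exponentially large batches (Theorem 4.3).

### 1.2. Related Works

The closest work is [CH26]. It introduces the weak form of reflow used below and characterizes the limit points qualitatively. It obtains optimality under an additional restriction to gradient velocities. The works [PBD+23, BDN26] study one minibatch pass and its large-batch limit, and [DDCF25] improves a stored matching by repeated minibatch assignments. We know of no earlier dimension-free approximation ratio for the limits at fixed batch size, or bound on the number of rounds needed to attain one.

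A different route is to project the velocity onto gradient fields [Liu22]. Wang, Xu, Liu and Zhou [WXLZ26] prove contraction for that method under a projection-stability assumption, by pairing the current map with divergence-free test fields. We use such a pairing in Lemma B.2. They also record that Gaussian rotations are fixed by reflow, which is the example in Theorem 3.3(c).

Our cycle estimate is a finite-length version of Rockafellar's construction of a potential from chains [Roc66]. For $N=3$ it reduces to the angle-boundedness of 3-monotone operators [BB75]. The cyclic monotonicity of small rotations is due to Asplund [Asp70]. For finite targets, Proposition 3.4 is essentially the theorem of Saks and Yu [SY05]. Lavenant and Santambrogio [LS22] showed that the Gaussian probability flow need not be optimal. Our lower bound needs a stronger, coordinatewise comparison, which we prove.

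### 1.3. Organization

Section 2 defines the iteration. Section 3 treats its limits, Section 4 the number of rounds, and Section 5 general costs. Proofs are in the appendices.

### 1.4. Notations

The laws $P,Q$ on $\mathbb R^d$ have finite second moments, and $\Pi(P,Q)$ is their set of couplings. Write $\gamma_d=\mathcal N(0,I_d)$, $V_P=\mathbb E_P|X-\mathbb EX|^2$ and $\Lambda=\sqrt{V_PV_Q}$. The support of $P$ is *star-shaped about its mean* if it contains the segment from $\mathbb EX$ to each of its points. Every convex support has this property. A density $e^{-U}$ is *$m$-strongly log-concave* if $\nabla^2U\succeq mI$. The norm $\|\cdot\|$ is the $L^2$ norm.

## 2. Background

### 2.1. Optimal Transport

For $\mu\in\Pi(P,Q)$, define
$$\mathsf S(\mu)=\mathbb E_\mu\langle X-\mathbb EX,Y-\mathbb EY\rangle,\qquad \mathsf M=\max_{\mu\in\Pi(P,Q)}\mathsf S(\mu).$$
The set $\Pi(P,Q)$ is weakly compact, $\mathsf S$ is continuous on it, and $|\mathsf S|\le\Lambda$. Expanding the square gives
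$$\mathbb E_\mu|Y-X|^2-W_2^2(P,Q)=2\big(\mathsf M-\mathsf S(\mu)\big).\tag{1}$$
Since $\mathsf S(P\otimes Q)=0$, the ratio $\mathsf S(\mu)/\mathsf M$ is the fraction of the optimal saving over independent pairing that $\mu$ achieves. We call $1-\mathsf S(\mu)/\mathsf M$ the *relative gap*.

### 2.2. Rectified Flow

For $(X,Y)\sim\mu$, put $X_t=(1-t)X+tY$ and $v_t(z)=\mathbb E[Y-X\mid X_t=z]$. A *rectification* of $\mu$ is the law of $(Z_0,Z_1)$, where $Z$ is an absolutely continuous random path satisfying
$$\dot Z_t=v_t(Z_t)\ \text{ for a.e. }t,\qquad Z_t\overset{d}{=}X_t\ \text{ for all }t.$$
Such a path always exists by the superposition principle [AGS08, Theorem 8.2.1]. If $v$ is Lipschitz, it is the usual rectified flow. Our results hold for every choice of rectification.

As in [LGL23], two applications of Jensen's inequality give, for every convex $\psi$,
$$\mathbb E\psi(Z_1-Z_0)\le\int_0^1\mathbb E\psi(v_t(X_t))\,dt\le\mathbb E\psi(Y-X).\tag{2}$$

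### 2.3. Minibatch Reflow

Draw $N\ge2$ independent pairs $(X_i,Y_i)$ from $\mu$. Let the permutation $\sigma$ minimize $\sum_i|Y_{\sigma(i)}-X_i|^2$, with ties broken measurably and in favor of the identity. Define $\mathsf B_N\mu$ as the law of $(X_I,Y_{\sigma(I)})$ for an independent uniform index $I$.

> **Algorithm 1 (Minibatch reflow).** Start from $\mu_0\in\Pi(P,Q)$. For $k\ge0$, let $\mu_{k+1}$ be a rectification of $\mathsf B_N\mu_k$.

Both operations preserve the marginals, and neither decreases $\mathsf S$.

A set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ is *$N$-cyclically monotone* if
$$\sum_{j=1}^N\langle y_j,x_{j+1}-x_j\rangle\le0\qquad(x_{N+1}=x_1)$$
for all $(x_j,y_j)\in\Gamma$. Repetitions are allowed, so shorter cycles are included. The case $N=2$ is called *monotone*. A coupling has either property if its support does.

**Proposition 2.1 (Limit points; see [CH26]).** *Every weak limit point of Algorithm 1 is $N$-cyclically monotone. Every $N$-cyclically monotone coupling is a fixed point.*

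For completeness, a proof is given in Appendix A.

## 3. Approximation Guarantee of Minibatch Reflow

### 3.1. A Dimension-free Bound

**Theorem 3.1 (Optimality gap).** *Let $N\ge3$, and let $\mu\in\Pi(P,Q)$ be $N$-cyclically monotone. Then*
$$\mathsf S(\mu)\ge\Big(1-\frac2N\Big)\mathsf M.$$
*If the support of $P$ is star-shaped about its mean, then*
$$\mathsf S(\mu)\ge\Big(1-\frac8{N^2}\Big)\mathsf M.$$
*In the latter case, from every initialization, Algorithm 1 satisfies*
$$\lim_{k\to\infty}\mathbb E_{\mu_k}|Y-X|^2\le W_2^2(P,Q)+\frac{16\,\mathsf M}{N^2}.$$

The proof is given in Appendix B.1. It cuts a long improving cycle into arcs of about $N/2$ pairs, which yields one factor $1/N$. Each arc is then closed along two rays through the mean. Subdividing these rays with the remaining pairs reduces the closing cost by a second factor $1/N$.

**Corollary 3.2 (Distance to the optimal map).** *In the star-shaped case, suppose the optimal map is $T^*=\nabla\varphi$, where $\varphi$ is convex on $\mathbb R^d$ and $\nabla\varphi$ is $L$-Lipschitz. Then every limit point $\mu$ satisfies*
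$$\mathbb E_\mu|Y-T^*(X)|^2\le\frac{16L\,\mathsf M}{N^2}.$$

### 3.2. Sharpness

**Theorem 3.3 (Non-optimal fixed points).** *Let $N\ge3$ and $\eta>0$. Algorithm 1 has fixed points $\mu$ with $\mathsf M>0$ of each of the following kinds.*

*(a) The marginals are finitely supported, and $\mathsf S(\mu)/\mathsf M\le1-2/N+\eta$.*

*(b) The support of $P$ is star-shaped about its mean, and*
$$\mathsf S(\mu)/\mathsf M\le\Big(1+\frac8{(N+2)^2}\Big)^{-1}+\eta.$$

*(c) In every even dimension, $P=Q=\gamma_d$ and $\mathsf S(\mu)/\mathsf M=\cos(\pi/N)$.*

*(d) In every even dimension, $P=\gamma_d$, the target is smooth and strongly log-concave, $\mu$ is the rectification of $P\otimes Q$, and $\mathsf S(\mu)/\mathsf M\le1-c_0/N^2$ for a universal $c_0>0$.*

The proof is given in Appendix B.2. Parts (a) and (b) use sufficiently high dimension. For Gaussian sources, we do not determine the best asymptotic constant in front of $N^{-2}$. It lies between $\pi^2/2$ and $8$.

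### 3.3. Exact Recovery for Thin Targets

The rotation in part (c) needs two target dimensions. Below that threshold the gap vanishes.

**Proposition 3.4 (Batch size two).** *Let $P$ have a density that is positive on an open convex set and zero elsewhere. Suppose $Q$ is carried by a Borel set of zero two-dimensional Hausdorff measure. Then, for every $N\ge2$ and every initialization, $\mu_k$ converges weakly to the optimal coupling.*

The proof is given in Appendix B.3.

## 4. Computational Guarantee of Minibatch Reflow

The cycles behind Theorem 3.1 are very unlikely to appear in an independent batch. This section measures the effect on the running time.

### 4.1. One-step Improvement and Its Iteration

For $N\ge4$ and $\delta\in(0,1]$, put
$$K=N^{2N}(22/\delta)^{N(d+9)}.$$

**Proposition 4.1 (One-step improvement).** *Let $P=\gamma_d$ and $\mu\in\Pi(P,Q)$. If*
$$\mathsf M-\mathsf S(\mu)\ge\frac{20\,\mathsf M}{(N-3)^2}+\delta\Lambda,$$
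*then $\mathsf S(\mathsf B_N\mu)\ge\mathsf S(\mu)+3\Lambda/K$.*

**Theorem 4.2 (Exponentially many rounds suffice).** *Let $P=\gamma_d$. For every target, every initialization and every $k\ge K$,*
$$\mathsf M-\mathsf S(\mu_k)\le\frac{20\,\mathsf M}{(N-3)^2}+\delta\Lambda.$$

Both proofs are given in Appendix C.1. Thus excess cost $\varepsilon\Lambda$ is reached with batch size $O(\varepsilon^{-1/2})$ in $e^{O_\varepsilon(d)}$ rounds.

### 4.2. Failure in Subexponential Time

**Theorem 4.3 (Exponentially many rounds are necessary).** *There are a smooth strongly log-concave law $Q_0$ on $\mathbb R^2$ and a constant $c_0>0$ with the following property. For all sufficiently large even $d$, take*
$$P=\gamma_d,\qquad Q=Q_0^{\otimes d/2},\qquad \mu_0=P\otimes Q.$$
*If $N\le e^{c_0d}$ and $k\le e^{c_0d}$, then $\mathsf S(\mu_k)\le(1-c_0)\mathsf M$.*

The proof is given in Appendix C.2. Showing that few pairs are rematched would not suffice, because later reflow steps might amplify small changes. We instead construct a convex displacement cost that is smaller after the first round than at the optimal coupling. Reflow cannot increase this cost, and a minibatch step increases it only by an exponentially small amount.

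## 5. General Cost

Now let Algorithm 1 match each batch using a cost $c(y-x)$, and let $W_c(P,Q)$ be the optimal value for that cost.

**Theorem 5.1 (Smooth convex costs).** *Let $c$ be convex with $L$-Lipschitz gradient. Suppose $P$ and $Q$ are compactly supported and the support of $P$ is star-shaped about its mean. For $N\ge3$,*
$$\lim_{k\to\infty}\mathbb E_{\mu_k}c(Y-X)\le W_c(P,Q)+\frac{L(V_P+\Lambda)}{\lfloor N^2/8\rfloor}.$$

The proof is given in Appendix D.

## Appendix A. Additional Details for Section 2

We use the following published facts.

- **(F1)** If $P$ has a density, the optimal coupling is unique. It is the only coupling induced by the gradient of a convex function [Bre91].
- **(F2)** The optimal map from $\gamma_d$ to an $m$-strongly log-concave law is $m^{-1/2}$-Lipschitz [Caf00].
- **(F3)** If $\nu$ is $m$-strongly log-concave, then $W_2^2(\nu',\nu)\le(2/m)\,\mathrm{KL}(\nu'\|\nu)$ [OV00].
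- **(F4)** A maximal monotone operator whose domain is dense in an open convex set $\Omega$ is a.e. single-valued there. It defines a map $T\in BV_{\rm loc}(\Omega)$ with $w^\top(DT)w\ge0$ for every $w$ [AA99].
- **(F5)** Let $T\in BV_{\rm loc}$. The singular part of $DT$ has rank-one polar density [Alb93]. Up to a null set, the domain is a countable union of sets on each of which $T$ agrees with a $C^1$ map, whose derivative there is the Lebesgue density of $DT$ [EG15, Chapter 6].

*Proof of Proposition 2.1.* Let $G=\max_\sigma\sum_i\langle x_i,y_{\sigma(i)}-y_i\rangle$. This function is continuous and nonnegative, and
$$\mathsf S(\mu_{k+1})-\mathsf S(\mu_k)\ge\frac1N\int G\,d\mu_k^{\otimes N}.$$
The left side tends to zero because $\mathsf S$ is bounded. By lower semicontinuity, $\int G\,d\mu^{\otimes N}=0$ for every limit point $\mu$. Hence $G$ vanishes on $(\operatorname{spt}\mu)^N$, which is the first assertion.

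Conversely, let $\Gamma=\operatorname{spt}\mu$ be $N$-cyclically monotone. Then $\mathsf B_N\mu=\mu$. For the difference $(a,b)$ of two points of $\Gamma$, we have $\langle a,b\rangle\ge0$. Therefore
$$|(1-t)a+tb|^2\ge\min(t,1-t)^2\big(|a|^2+|b|^2\big).$$
So for $0<t<1$, the point $z=(1-t)x+ty$ determines $(x,y)\in\Gamma$, and $v_t(z)=y-x$. On the set of such points, $v_t$ is $\min(t,1-t)^{-1}$-Lipschitz.

Let $Z$ be any rectifying path, and let $(x,y)\sim\mu$ be the pair determined by $Z_{1/2}$. Grönwall's inequality on compact subintervals of $(0,1)$ gives $Z_t=(1-t)x+ty$. By continuity, $(Z_0,Z_1)=(x,y)$. ∎

## Appendix B. Proof of Section 3

### B.1. Proof of Theorem 3.1 and Corollary 3.2

We state the main estimate in a form that also covers Section 5. Let $u(x,y)$ be convex and differentiable in $x$, and put $g=\nabla_xu$. For $p=(x,y)$ and $p'=(x',y')$, define the *gain*
$$\Delta(p,p')=u(x',y)-u(x,y)\ge\langle g(p),x'-x\rangle.\tag{3}$$
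The quadratic case is $u(x,y)=\langle x,y\rangle$, with $g(x,y)=y$.

**Lemma B.1 (Long cycles).** *Write $N=2n+l$ with integers $n,l\ge1$. Suppose every cycle of length $N$ in $\Gamma$ has nonpositive total gain, and that $p_*=(0,y_*)\in\Gamma$. Suppose also that, for $(x,y)\in\Gamma$ and $0<i<n$, the point $ix/n$ is the first coordinate of some point of $\Gamma$. Then every cycle $(p_j)_{j\in\mathbb Z_m}$ in $\Gamma$, of any length $m$, satisfies*
$$\sum_j\Delta(p_j,p_{j+1})\le\frac1{nl}\sum_j\langle g(p_j)-g(p_*),x_j\rangle.$$

*Proof.* For each $j$, choose $p_j^i\in\Gamma$ with first coordinate $ix_j/n$, where $p_j^0=p_*$ and $p_j^n=p_j$. Put
$$f_j=\frac1n\sum_{i=0}^{n-1}\langle g(p_j^i),x_j\rangle,\qquad s_j=\langle g(p_j)-g(p_*),x_j\rangle.$$
By (3), the outward path $p_j^0,\dots,p_j^n$ gains at least $f_j$. The inward path $p_j^n,\dots,p_j^0$ gains at least $-f_j-s_j/n$.

Go outward to $p_j$, follow the given cycle for $l$ steps, and return inward from $p_{j+l}$. This is a cycle of length $N$, so
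$$f_j+\sum_{i=j}^{j+l-1}\Delta(p_i,p_{i+1})-f_{j+l}-\frac{s_{j+l}}n\le0.$$
Sum over $j\in\mathbb Z_m$. The terms $f_j$ cancel, and each edge is counted $l$ times. ∎

*Proof of Theorem 3.1.* **Step 1: From cycles to couplings.** Suppose Lemma B.1 applies after translating the first coordinate by $-x_*$, where $(x_*,y_*)\in\Gamma$. Draw $m$ independent pairs from $\mu$. Decompose their optimal permutation into cycles, apply the lemma to each cycle, and divide by $m$. The empirical marginals converge almost surely in $W_2$, so their optimal cost converges to $W_2^2(P,Q)$. By (1) and the law of large numbers,
$$\mathsf M-\mathsf S(\mu)\le\frac1{nl}\,\mathbb E_\mu\langle Y-y_*,X-x_*\rangle.\tag{4}$$

**Step 2: Arbitrary sources.** Take $\Gamma=\operatorname{spt}\mu$, $n=1$ and $l=N-2$. No intermediate points are needed, so (4) holds for every $(x_*,y_*)\in\Gamma$. Averaging this point over $\mu$ gives $\mathsf M-\mathsf S(\mu)\le2\mathsf S(\mu)/(N-2)$. This is the first bound.

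**Step 3: Star-shaped sources.** Center $P$, and let $E$ be the linear span of its support. Projecting $y$ onto $E$ changes none of the inner products above. Let $\Gamma$ be the closure of the projected support of $\mu$. It is still $N$-cyclically monotone, and its first coordinates are dense in $\operatorname{spt}P$.

We claim that $z=rx_0$ is a first coordinate of $\Gamma$ whenever $x_0\in\operatorname{spt}P$ and $0\le r<1$. Since $z\in\operatorname{spt}P$, there are $(z_i,y_i)\in\Gamma$ with $z_i\to z$. It suffices to show that $(y_i)$ is bounded.

Otherwise, along a subsequence, $|y_i|\to\infty$ and $y_i/|y_i|\to w\in E$. Monotonicity then gives $\langle w,x\rangle\le\langle w,z\rangle$ for all $x\in\operatorname{spt}P$. Thus $s=\sup_{x\in\operatorname{spt}P}\langle w,x\rangle$ is finite and satisfies $s\le rs$. But $s>0$, because $P$ is centered and its support spans $E$. This contradiction proves the claim.

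Hence (4) holds with $x_*=0$ for every admissible $n$, and its right side is $\mathsf S(\mu)/(nl)$. Take $n$ to be an integer nearest to $N/4$. Then
$$nl=\frac{N^2}8-2\Big(n-\frac N4\Big)^2=\Big\lfloor\frac{N^2}8\Big\rfloor.$$
Rearranging gives $\mathsf M-\mathsf S(\mu)\le\mathsf M/(nl+1)\le8\mathsf M/N^2$. The assertion about Algorithm 1 follows from Proposition 2.1 and (1). ∎

*Proof of Corollary 3.2.* Smoothness of $\varphi$ gives the standard inequality
$$\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge\frac{|y-\nabla\varphi(x)|^2}{2L}.$$
The left side vanishes under the optimal coupling, so its expectation under any coupling $\mu$ is $\mathsf M-\mathsf S(\mu)$. Therefore
$$\mathbb E_\mu|Y-T^*(X)|^2\le2L\big(\mathsf M-\mathsf S(\mu)\big).\tag{5}$$
Now apply Theorem 3.1. ∎

### B.2. Proof of Theorem 3.3

The following planar example is also used for Theorem 4.3.

**Lemma B.2 (Rectified flow can beat the optimal map in one coordinate).** *Let $A=\operatorname{diag}(2,1)$. There are $c_1,C>0$ such that, for all small $\varepsilon>0$, there is a centered, smooth, $\frac18$-strongly log-concave law $Q_\varepsilon$ on $\mathbb R^2$ with the following properties.*

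*(i) The velocity of $\gamma_2\otimes Q_\varepsilon$ is $C$-Lipschitz in space.*

*(ii) Its time-one map $T$ is such that $x\mapsto T(x)-Ax$ is bounded by $C\varepsilon$ and is $C\varepsilon$-Lipschitz.*

*(iii) The optimal map $T^*$ satisfies, in $L^2(\gamma_2)$,*
$$\|T_1^*-2x_1\|\ge\|T_1-2x_1\|+c_1\varepsilon.$$

*Proof.* Let $h$ be smooth, even, constant outside a compact set, and of mean zero under $\gamma_2$. It will be fixed below. Let $Q_\varepsilon$ be the law of $AW$, where $W\sim(1+\varepsilon h)\gamma_2$. This law is centered, and it is $\frac18$-strongly log-concave for small $\varepsilon$.

**Step 1: The rectified flow.** Let $(\sigma_1,\sigma_2)=(2,1)$, and set
$$s_i=\sqrt{(1-t)^2+t^2\sigma_i^2},\qquad \rho_i=\frac{t\sigma_i}{s_i},\qquad \bar\rho_i=\frac{1-t}{s_i}.$$
With $X\sim\gamma_2$ independent of $W$, the rescaled interpolation is $U_i=\rho_iW_i+\bar\rho_iX_i$. Its time derivative is $\dot\rho_iV_i/\bar\rho_i$, where $V_i=\bar\rho_iW_i-\rho_iX_i$. The pair $(U,V)$ has density $1+\varepsilon h(\rho u+\bar\rho v)$ with respect to $\gamma_4$, with products taken coordinatewise.

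Write $K_tf(u)=\int f(\rho u+\bar\rho v)\,\gamma_2(dv)$. Gaussian integration by parts gives
$$\mathbb E[\dot U_i\mid U=u]=\frac{\varepsilon\dot\rho_i\,K_t(\partial_ih)(u)}{1+\varepsilon K_th(u)}.$$
This is the velocity in the rescaled coordinates. It is $O(\varepsilon)$, as is its spatial derivative, uniformly in $(t,u)$. This proves (i) and (ii), and gives the uniform expansion
$$T(x)=A\big(x+\varepsilon a(x)\big)+O(\varepsilon^2),\qquad a_i=\int_0^1\dot\rho_i\,K_t(\partial_ih)\,dt.$$

**Step 2: The choice of $h$.** Let $H=(x_1^2-1)(x_2^2-1)$. Then $\|H\|^2=4$, $\|\partial_1H\|^2=8$ and $K_t\partial_1H=\rho_1\rho_2^2\,\partial_1H$. Also $\rho_2^2=\rho_1^2/(4-3\rho_1^2)$. Substituting $H$ for $h$ in the formula for $a_1$ gives $a_1=\frac w2\partial_1H$, where
$$w=\int_0^1\frac{r\,dr}{4-3r}=\frac49\log4-\frac13<\frac13.$$
Thus $h=H$ satisfies
$$\|a_1\|<\frac{\mathbb E[hH]}{3\sqrt8},\tag{6}$$
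since the two sides are $\sqrt2\,w$ and $\sqrt2/3$. Both sides are continuous in $h\in W^{1,2}(\gamma_2)$, because $K_t$ is an $L^2$ contraction. We take $h$ to be $H$ times a radial cutoff of large radius, minus its mean. Then (6) still holds.

**Step 3: The optimal map.** Write $T^*(x)=A(x+\varepsilon b(x))$, where $b$ depends on $\varepsilon$. The optimal coupling also minimizes $\mathbb E|A^{-1/2}(Y-AX)|^2$, whose cross term is $-2\mathbb E\langle X,Y\rangle$. Comparison with $T$ gives $\|b\|=O(1)$.

Put $\beta_i=\mathbb E[b_i\,\partial_iH]$ and $W'=x+\varepsilon b(x)$, so that $W'\sim(1+\varepsilon h)\gamma_2$. Taylor's formula gives
$$|H(W')-H(x)-\varepsilon\langle\nabla H(x),b\rangle|\le C\varepsilon|b|\cdot|W'-x|\big(1+|x|^2+|W'|^2\big).$$
The factor after the dot tends to zero in $L^2$, since $\|W'-x\|\to0$ and all moments of $W'$ stay bounded. Taking expectations yields
$$\beta_1+\beta_2=\mathbb E[hH]+o(1).$$

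The field $F=(\partial_1H,-\partial_2H)$ satisfies $\nabla\cdot F-\langle x,F\rangle=-2H+2H=0$. It is therefore orthogonal in $L^2(\gamma_2)$ to the gradient fields $T^*$ and $Ax$. This gives $2\beta_1=\beta_2$. Consequently,
$$\|b_1\|\ge\frac{\beta_1}{\sqrt8}=\frac{\mathbb E[hH]}{3\sqrt8}+o(1).$$
Together with (6), this proves (iii). ∎

*Proof of Theorem 3.3.* By Proposition 2.1, it suffices to construct $N$-cyclically monotone couplings.

**(a)** Let $\varepsilon=2/(N-2)$ and $m>N$. With indices in $\mathbb Z_m$, let $\mu$ be uniform on the pairs
$$x_i=e_i,\qquad y_i=e_i+(1+\varepsilon)e_{i+1}-3\sum_{l=1}^{N-1}e_{i-l}.$$
A step $i\to i+1$ gains $\varepsilon$. Every other step between distinct pairs gains at most $-1$.

It is enough to check simple cycles of length between $2$ and $N$. Since $m>N$, such a cycle has a step of the second kind. If it has at least two, its gain is at most $(N-2)\varepsilon-2=0$. If it has exactly one, that step goes back by at most $N-1$ indices and gains $-4$. The total is then at most $(N-1)\varepsilon-4\le0$.

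As $m\to\infty$, we have $\mathsf S(\mu)\to1$. Pairing $y_i$ with $x_{i+1}$ gives $\mathsf M\ge1+\varepsilon-o(1)$. Finally, $(1+\varepsilon)^{-1}=1-2/N$.

**(b)** Let $\varepsilon=8/(N+2)^2$ and $m>N$. Let $\Gamma$ consist of the diagonal pairs $(re_i,re_i)$ with $|r|\le1$, and the special pairs
$$\pm\big(e_i,\ e_i+(1+\varepsilon)e_{i+1}\big),\qquad i\in\mathbb Z_m.$$
The first coordinates lie on $2m$ rays. Consider a step from radius $r$ to radius $r'$, and subtract the telescoping term $(r'^2-r^2)/2$ from its gain. There are three cases.

- A step along one ray contributes $-(r-r')^2/2$.
- An *advance*, from a special pair to the next ray of the same sign, contributes at most $\varepsilon-(r-r')^2/2$.
- Any other step is a *break*, including every step to or from the origin. It contributes at most $-(r^2+r'^2)/2$.

An $N$-cycle without breaks has no advances, since $m>N$, so its gain is nonpositive. Otherwise, cut it at the breaks. A piece with radii $r_1,\dots,r_l$ and $a$ advances contributes at most
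$$a\varepsilon-\frac12\sum_{j=0}^l(r_{j+1}-r_j)^2,\qquad r_0=r_{l+1}=0.$$
If $a\ge1$, at least $a$ radii equal $1$. The increments before the first of them and after the last number at most $N+2-a$, and their absolute values sum to at least $2$. By Cauchy–Schwarz, the contribution is at most $a\varepsilon-2/(N+2-a)\le0$. Thus $\Gamma$ is $N$-cyclically monotone.

Put mass $1-\tau$ uniformly on the special pairs and mass $\tau$ uniformly on the diagonal pairs. The source is centered and has star-shaped support. As $\tau\to0$, we have $\mathsf S(\mu)\to1$, while shifting the special pairs gives $\mathsf M\ge1+\varepsilon-o(1)$.

**(c)** Identify each coordinate plane with $\mathbb C$, and take $Y=e^{\mathrm i\pi/N}X$. Expand a cycle as $x_j=\sum_l\hat x_le^{2\pi\mathrm ijl/N}$. Its gain is
$$N\sum_l|\hat x_l|^2\Big(\cos\frac{(2l-1)\pi}N-\cos\frac\pi N\Big)\le0.$$
Here $\mathsf S(\mu)=d\cos(\pi/N)$ and $\mathsf M=d$.

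**(d)** Take $T$ from Lemma B.2, and put $R(x)=T(x)-Ax$. For an $N$-cycle with increments $\delta_j=x_{j+1}-x_j$,
$$\sum_j\langle T(x_j),\delta_j\rangle=-\frac12\sum_j\langle A\delta_j,\delta_j\rangle+\sum_j\langle R(x_j)-R(x_1),\delta_j\rangle\le\Big(C\varepsilon N-\frac12\Big)\sum_j|\delta_j|^2.$$
This is nonpositive when $\varepsilon$ is a small universal multiple of $1/N$. Lemma B.2(iii) gives $\|T-T^*\|\ge c_1\varepsilon$. By (F2) and (5), $\mathsf M-\mathsf S(\mu)\ge c_1^2\varepsilon^2/(2\sqrt8)$, while $\mathsf M$ stays bounded. Taking products preserves both $N$-cyclic monotonicity and the ratio $\mathsf S/\mathsf M$. ∎

### B.3. Proof of Proposition 3.4

Let $\Omega$ be the open convex set, let $F$ be the set carrying $Q$, and let $\mu$ be a limit point. Extend $\operatorname{spt}\mu$ to a maximal monotone operator. By (F4), $\mu$ is induced by a map $T\in BV_{\rm loc}(\Omega)$, and $T(x)\in F$ for almost every $x$.

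The Lebesgue density of $DT$ has rank at most one almost everywhere. Otherwise, by (F5), $T$ agrees on a set of positive measure with a $C^1$ map whose projection onto some coordinate plane is a submersion there. The projection of $F$ is Lebesgue-null in that plane, and preimages of null sets under submersions are null. This is a contradiction.

By (F5), the singular part also has rank one. Hence the polar density of $DT$ has the form $ab^\top$ at $|DT|$-almost every point. By (F4), $\langle a,w\rangle\langle b,w\rangle\ge0$ for all $w$, which forces $a$ and $b$ to be parallel.

Thus $DT$ is symmetric and positive semidefinite. Since $\Omega$ is convex, $T$ is the gradient of a convex function. By (F1), every limit point is the unique optimal coupling, and compactness gives convergence. ∎

## Appendix C. Proof of Section 4

### C.1. Proof of Proposition 4.1 and Theorem 4.2

*Proof of Proposition 4.1.* We may assume that $Q$ is centered. Let $\mu^*$ be an optimal coupling, and put
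$$\mathsf S=\mathsf S(\mu),\quad n=\lfloor N/4\rfloor,\quad \theta=\frac\pi{2n},\quad \eta^2=\frac\delta4,\quad \rho^2=1-\eta^2.$$

**Step 1: A correlated batch.** Let $Z,Z',\xi_0,\dots,\xi_{4n-1}$ be independent standard Gaussian vectors. For $j=0,\dots,4n-1$ in order, define $U_j$ as follows.

- If $j\le n$, set $U_j=Z\cos j\theta+Z'\sin j\theta$.
- If $n<j\le3n$, draw $U_j$ from $\mu^*(dx\mid Y_{j-1})$.
- If $j>3n$, set $U_j=U_{3n}\cos((j-3n)\theta)+Z\sin((j-3n)\theta)$.

Then set $X_j=\rho U_j+\eta\xi_j$ and draw $Y_j$ from $\mu(dy\mid X_j)$. Each draw uses fresh randomness. Since $U_n=Z'$, the vector $U_{3n}$ is independent of $Z$. By induction, $U_j\sim\gamma_d$ and $(X_j,Y_j)\sim\mu$ for every $j$.

Let $G=\sum_j\langle Y_j,X_{j+1}-X_j\rangle$, with indices modulo $4n$. For $n\le j<3n$, we have $\mathbb E\langle Y_j,X_{j+1}\rangle=\rho\mathsf M$. For the other $2n$ indices, $X_j$ and $X_{j+1}$ are jointly Gaussian with cross-covariance $\rho^2\cos\theta\,I_d$. Moreover, $Y_j$ is independent of $X_{j+1}$ given $X_j$. The corresponding expectation is therefore $\rho^2\cos\theta\,\mathsf S$. Hence
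$$\mathbb EG\ge2n\big[\mathsf M-\mathsf S-(1-\cos\theta)\mathsf M-2\eta^2\Lambda\big]\ge n\delta\Lambda.$$
The last step uses $1-\cos\theta\le\pi^2/(8n^2)\le20/(N-3)^2$.

**Step 2: Truncation.** Let $B=\{\max_j|X_j|\le R\}$, where $e^{R^2/4}=N2^{d/2}(22/\delta)^4$. Since $\mathbb Ee^{|X_j|^2/4}=2^{d/2}$, we have $\mathbb P(B^c)\le(\delta/22)^4$. Hölder's inequality and $\mathbb E|X_j|^4\le3d^2$ give
$$\mathbb E\big[|G|\mathbf 1_{B^c}\big]\le8\cdot3^{1/4}\,n\Lambda\,\mathbb P(B^c)^{1/4}\le n\delta\Lambda/2.$$
Thus $\mathbb E[G_+\mathbf 1_B]\ge n\delta\Lambda/2$.

**Step 3: Comparison with an independent batch.** Given $U_j$ and all earlier variables, $X_j$ has density at most $(2\pi\eta^2)^{-d/2}$. The conditional law of $(X_j,Y_j)$ is therefore at most $\eta^{-d}e^{|x|^2/2}\mu(dx,dy)$. On $B$, the law of the correlated batch has density at most
$$D=\big(N^2(22/\delta)^{d+8}\big)^N$$
with respect to $\mu^{\otimes4n}$.

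In an independent batch, the identity and the cyclic shift of the first $4n$ pairs are both candidate permutations. Since $n/N\ge1/7$,
$$\mathsf S(\mathsf B_N\mu)-\mathsf S\ge\frac1N\int G_+\,d\mu^{\otimes4n}\ge\frac{\delta\Lambda}{14D}\ge\frac{3\Lambda}K.\qquad∎$$

*Proof of Theorem 4.2.* The claim is trivial if $\Lambda=0$. Otherwise, suppose it fails at some $k\ge K$. Since $\mathsf S(\mu_j)$ is nondecreasing, Proposition 4.1 applies in every earlier round. Then $\mathsf S(\mu_k)-\mathsf S(\mu_0)\ge3\Lambda$, contradicting $|\mathsf S|\le\Lambda$. ∎

### C.2. Proof of Theorem 4.3

Fix a small $\varepsilon$ in Lemma B.2, and take $Q_0=Q_\varepsilon$. Define
$$\kappa=\|T_1-x_1\|^2,\quad \kappa^*=\|T_1^*-x_1\|^2,\quad a_0=\|T-x\|^2,\quad a_1=\mathbb E_{\gamma_2\otimes Q_0}|Y-X|^2.$$
Since $T_1$ and $T_1^*$ have the same law, Lemma B.2(iii) implies $\mathbb E[x_1T_1]>\mathbb E[x_1T_1^*]$. Hence $\kappa<\kappa^*$. Also $a_0<a_1$, because $\mathbb E\langle x,T(x)\rangle=3+O(\varepsilon)>0$.

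Put $a=(a_0+a_1)/2$, and choose $\lambda\ge1$ with $\lambda(a_1-a)>a_1$. Let $n=d/2$, and write $z\in\mathbb R^d$ in planar blocks $z_1,\dots,z_n$. Define
$$q(z)=\sum_{b=1}^nz_{b,1}^2,\qquad \ell(z)=\lambda(|z|^2-an),\qquad \psi=\max(q,\ell).$$
The function $\psi$ is convex. Write $\Psi(\mu)=\mathbb E_\mu\psi(Y-X)$. Constants below do not depend on $d$, $N$ or $k$.

**Step 1: $\Psi$ can barely increase.** Under $P\otimes Q$, the variable $(q-\ell)(Y-X)$ is a sum of $n$ i.i.d. terms $\zeta_b$. They are bounded above by $\lambda a$ and have negative mean. Hence $\mathbb Ee^{s\zeta_1}=e^{-c_2}$ for some $s,c_2>0$, and
$$\mathbb E_{P\otimes Q}(q-\ell)_+(Y-X)\le s^{-1}e^{-c_2n}.\tag{7}$$

Consider a batch from any coupling $\mu$, and let $J=\{i:\sigma(i)\ne i\}$. Optimality of $\sigma$ gives
$$\sum_{i\in J}\ell(Y_{\sigma(i)}-X_i)\le\sum_{i\in J}\ell(Y_i-X_i)\le\sum_{i\in J}\psi(Y_i-X_i).$$
Since $\psi=\ell+(q-\ell)_+$,
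$$\sum_i\psi(Y_{\sigma(i)}-X_i)\le\sum_i\psi(Y_i-X_i)+\sum_{i\ne j}(q-\ell)_+(Y_j-X_i).$$
For $i\ne j$, the pair $(X_i,Y_j)$ has law $P\otimes Q$, whatever $\mu$ is. By (7) and (2), for every $k$,
$$\Psi(\mu_{k+1})\le\Psi(\mu_k)+Ns^{-1}e^{-c_2n}.\tag{8}$$

**Step 2: The first round makes $\Psi$ small.** Let $\tilde\mu=\mathsf B_N\mu_0$. In the first batch every pair $(X_i,Y_j)$ has law $\mu_0$. A union bound gives $\tilde\mu\le N\mu_0$, and so $\mathrm{KL}(\tilde\mu\|\mu_0)\le\log N$.

Let $v$ and $\tilde v$ be the velocities of $\mu_0$ and $\tilde\mu$. The law $\mu_0$ is $\frac18$-strongly log-concave. So is its conditional law on each affine subspace $\{(1-t)x+ty=z\}$. The map $(x,y)\mapsto y-x$ is $\sqrt2$-Lipschitz. Applying (F3) conditionally and then the chain rule for relative entropy gives
$$\mathbb E_{\tilde\mu}|\tilde v_t(X_t)-v_t(X_t)|^2\le32\log N.$$

The velocity $v$ acts blockwise, so it is $C$-Lipschitz and its time-one map is $T^{\otimes n}$. For any rectifying path $Z$ of $\tilde\mu$, Grönwall's inequality now gives
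$$\|Z_1-T^{\otimes n}(Z_0)\|\le C\sqrt{\log N}.$$

Put $W=T^{\otimes n}(Z_0)-Z_0$. Its blocks are i.i.d. By the law of large numbers in $L^1$,
$$n^{-1}\mathbb E\psi(W)\longrightarrow\max\{\kappa,\lambda(a_0-a)\}=\kappa.$$
We have $|\psi(z)-\psi(w)|\le\lambda|z-w|(|z|+|w|)$, and both $\|W\|$ and $\|Z_1-Z_0\|$ are $O(\sqrt n)$. Therefore
$$n^{-1}\Psi(\mu_1)\le\kappa+o(1)+C\sqrt{(\log N)/n}.$$
Combine this with (8). If $c_0$ is small, $d$ is large, $N\le e^{c_0d}$ and $1\le k\le e^{c_0d}$, then
$$n^{-1}\mathbb E_{\mu_k}q(Y-X)\le n^{-1}\Psi(\mu_k)\le\frac{\kappa+\kappa^*}2.\tag{9}$$

**Step 3: Small $\Psi$ forces a gap.** Let $\bar\mu_k\in\Pi(\gamma_2,Q_0)$ be the average of the $n$ block marginals of $\mu_k$. By (9), it belongs to the compact set
$$\mathcal K=\Big\{\nu\in\Pi(\gamma_2,Q_0):\ \mathbb E_\nu(Y_1-X_1)^2\le\frac{\kappa+\kappa^*}2\Big\},$$
where the subscripts denote first coordinates. This set excludes the unique planar optimal coupling. If $\mathsf M_0>0$ is the planar optimal value, it follows that $\max_{\mathcal K}\mathsf S\le(1-c_3)\mathsf M_0$ for some $c_3\in(0,1)$.

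Finally, $\mathsf S(\mu_k)=n\mathsf S(\bar\mu_k)$ and $\mathsf M=n\mathsf M_0$. Decreasing $c_0$ below $c_3$ proves the claim for $k\ge1$. For $k=0$, we have $\mathsf S(\mu_0)=0$. ∎

## Appendix D. Proof of Section 5

Translate both marginals by the same vector so that $P$ is centered. By (2), reflow does not increase the $c$-cost. The argument for Proposition 2.1 therefore shows that, for every limit point $\mu$, no $N$-cycle in $\Gamma=\operatorname{spt}\mu$ lowers this cost. By compactness, the first projection of $\Gamma$ is all of $\operatorname{spt}P$.

The function $u(x,y)=\frac L2|x|^2-c(y-x)$ is convex in $x$, and its total gain along a cycle equals the decrease in $c$-cost. Apply Lemma B.1 with $nl=\lfloor N^2/8\rfloor$, and pass to the limit over empirical samples as in (4). Empirical optimal costs converge because $c$ is continuous and the supports are compact. The term involving $g(p_*)$ vanishes since $\mathbb EX=0$. We obtain
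$$\mathbb E_\mu c(Y-X)-W_c(P,Q)\le\frac{LV_P+\mathbb E_\mu\langle\nabla c(Y-X),X\rangle}{\lfloor N^2/8\rfloor}.$$
Since $\nabla c$ is monotone and $L$-Lipschitz,
$$\mathbb E\langle\nabla c(Y-X),X\rangle\le\mathbb E\langle\nabla c(Y)-\nabla c(\mathbb EY),X\rangle\le L\Lambda.$$
This proves Theorem 5.1. ∎

## References

- [Alb93] G. Alberti. Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh A*, 1993.
- [AA99] G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 1999.
- [AGS08] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- [Asp70] E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.*, 1970.
- [BDN26] S. Boïté, J. Delon and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
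- [Bre91] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- [BB75] H. Brézis and F. Browder. Nonlinear integral equations and systems of Hammerstein type. *Adv. Math.*, 1975.
- [Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- [CH26] A. Chambolle and J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
- [DDCF25] A. Davtyan, L. Dadi, V. Cevher and P. Favaro. Faster inference of flow-based generative models via improved data-noise coupling. *ICLR*, 2025.
- [EG15] L. C. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 2015.
- [HCD25] J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025.
- [LS22] H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.
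- [LCB+23] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- [Liu22] Q. Liu. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
- [LGL23] X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- [OV00] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- [PBD+23] A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. *ICML*, 2023.
- [Roc66] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.
- [SY05] M. Saks and L. Yu. Weak monotonicity suffices for truthfulness on convex domains. *ACM EC*, 2005.
- [TFM+24] A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.
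- [WXLZ26] L. Wang, Z. Xu, Q. Liu and H. H. Zhou. Computational and statistical guarantees of the *c*-rectified flow. arXiv preprint, 2026.
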